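\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Square Law for Adversarial Opinion Forming with Few Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the opinion forming model of Alon et al.~\cite{Alon2015} an adversary places correct and misled experts in a network. Their opinions then spread by local majorities, either for one round or iteratively. The conjecture that iterating never harms the adversary was refuted by Panagiotou and Reisser~\cite{PR}. We determine what is true in its place when experts are few. Let $\kappa_t$ be the critical ratio of correct to misled experts above which, for all sufficiently small expert densities, the truth wins after $t$ rounds. For every graph sequence whose distributions of ball sizes converge (every sequence has such a subsequence) we prove that $\kappa_{s+t}\le\kappa_s\kappa_t$ and $\kappa_s\le\kappa_t\kappa_{s+t}$. In particular $\kappa_1\le\kappa_\infty^2$, so in this setting the conjecture holds once the ratio is squared. Conversely, every solution of these inequalities can be approximated by connected graphs of bounded degree, at any finitely many values of $t$ including $t=\infty$. Hence the exponent $2$ is optimal.
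\end{abstract}

\section{Introduction}

Most people judge a new product without having tried it. They ask acquaintances who have, or acquaintances who have heard from someone who has. An observer who polls the population thus sees the verdicts of a few early users, amplified by the network. This leaves room for manipulation. The producer of a poor film may be unable to please most of a preview audience, but he can try to arrange that the viewers who like the film are well connected and that the others are not. Whether he succeeds depends on the network. It also depends on the time of the poll, since word of mouth may have travelled one step or many. This paper is about the second dependence.

\paragraph{A Model for Opinion Forming}
We use the model of Alon, Feldman, Lev and Tennenholtz~\cite{Alon2015} with their \emph{strong} adversary. We are given a graph on a set $V$ of $n$ vertices, a \emph{density} $0<\mu<1/2$ and a \emph{bias} $0<\delta<1/2$. The adversary picks disjoint sets $\E_1,\E_0\subseteq V$ of sizes $(1/2+\delta)\mu n$ and $(1/2-\delta)\mu n$; rounding is ignored. The vertices of $\E=\E_1\cup\E_0$ are the \emph{experts}. Those in $\E_1$ know the truth and carry the label `1', while those in $\E_0$ are misled and carry the label `0'. It is convenient to replace the bias by the \emph{odds}
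$$\kappa=\frac{|\E_1|}{|\E_0|}=\frac{1/2+\delta}{1/2-\delta}>1 .$$
In a \emph{round} of dissemination, each unlabeled vertex that has a labeled neighbour adopts the label that is more frequent among its neighbours. Ties are decided by independent fair coins, and labels are never revised.

\paragraph{Iterative Dissemination}
In the \emph{$t$-round process}, where $t\in\N\cup\{\infty\}$ and $\N=\{1,2,\dots\}$, we perform $t$ rounds and then let every vertex that is still unlabeled toss a fair coin. The cases $t=1$ and $t=\infty$ are the \emph{non-iterative} and the \emph{iterative} model of~\cite{Alon2015}. A label \emph{wins} if in the end more than $n/2$ vertices carry it.

Let $G=(G_n)$ be a sequence of graphs, where $G_n$ has $n$ vertices and $n$ runs through an infinite set. We call $G$ \emph{$t$-robust for $(\mu,\kappa)$} if `1' wins the $t$-round process with high probability (whp), that is, with probability tending to $1$ as $n\to\infty$, uniformly over the choices of the adversary. Alon et al.\ observed that iterating can help the adversary, for instance on a path, and they expected that it can do nothing else.

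\begin{conjecture}[\cite{Alon2015}]\label{conj}
If $G$ is $\infty$-robust for $(\mu,\kappa)$, then it is $1$-robust for $(\mu,\kappa)$.
\end{conjecture}

Panagiotou and Reisser~\cite{PR} found a counterexample for every $0<\mu<1/2$ and $1/6<\delta<1/2$. In their graph the non-iterative adversary achieves a draw among the vertices reached by the experts and leaves the decision to the coins. This settles the conjecture, but not the question behind it. Does robustness in the iterative model say anything about the non-iterative one? More generally, how can robustness vary with the number of rounds?

\paragraph{Related Results}
The closest work is~\cite{PR}. Sufficient conditions for robustness appear in~\cite{Alon2015}, for expanders and Erd\H{o}s--R\'enyi graphs, and in Daknama's thesis~\cite{Daknama2018}, for random graphs from which edges are deleted. Zehmakan~\cite{Zehmakan} considered an arbitrary number of rounds. He proved that a regular graph withstands the strong adversary at all times if its normalized second eigenvalue is at most $\delta\sqrt{\mu(1-\mu)}$. For a fixed degree this condition fails as $\mu\to0$. Related processes are majority dynamics, in which opinions may be revised~\cite{MNT}, and competing infections on random regular graphs~\cite{ADMP}. We are not aware of an earlier result that, for general graphs, deduces robustness for one number of rounds from robustness for another.

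\paragraph{Results}
We answer both questions for networks with few experts. Define the \emph{critical odds} of $G$ after $t$ rounds by
$$\kappa_t=\kappa_t(G)=\inf\big\{\kappa>1 \bigm| G\text{ is $t$-robust for $(\mu,\kappa)$ for all sufficiently small }\mu>0\big\}\in[1,\infty].$$
Write $B_r(S)$ for the set of vertices at distance at most $r$ from $S$. We call $G$ \emph{convergent} if for all $r,m\in\N$ the proportion of vertices $v$ with $|B_r(v)|=m$ tends to a limit $\pi_r(m)$. These limits need not sum to $1$, and the degrees need not be bounded. By a diagonal argument every sequence of graphs has a convergent subsequence.

Conjecture~\ref{conj} would imply $\kappa_1\le\kappa_\infty$. Our first result gives the correct relation. As usual, $s+\infty=\infty$.

\begin{theorem}\label{thm:ineq}
For every convergent sequence of graphs, all $s\in\N$ and all $t\in\N\cup\{\infty\}$,
\begin{equation}\label{eq:triangle}
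\kappa_{s+t}\le\kappa_s\,\kappa_t\qquad\text{and}\qquad\kappa_s\le\kappa_t\,\kappa_{s+t}.
\end{equation}
In particular $\kappa_s\le\kappa_\infty^2$ for all $s\in\N$.
\end{theorem}

If $\delta_t$ is the bias that corresponds to the odds $\kappa_t$, then $\kappa_1\le\kappa_\infty^2$ reads
$$\delta_1\le\frac{2\delta_\infty}{1+4\delta_\infty^2}.$$
So for convergent sequences and small densities the conjecture is wrong by at most a factor of two in the critical bias. For finite times, \eqref{eq:triangle} says that $\ln\kappa_{|i-j|}$, with $\kappa_0=1$, satisfies the triangle inequality on the integers. Our second result shows that nothing else is true in general.

\begin{theorem}\label{thm:real}
Let $x_t\in[1,\infty)$, $t\in\N\cup\{\infty\}$, satisfy the inequalities~\eqref{eq:triangle} with $x$ in place of $\kappa$. Let $T\in\N$ and $\varepsilon>0$. Then there are $\mu_0>0$ and a convergent sequence $G$ of connected graphs of bounded degree such that for all $t\in\{1,\dots,T,\infty\}$, $0<\mu\le\mu_0$ and $\kappa>1$,
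$$G\text{ is $t$-robust for $(\mu,\kappa)$ if }\kappa\ge e^{\varepsilon}x_t,\quad\text{and is not if }\kappa\le e^{-\varepsilon}x_t .$$
In particular $|\ln\kappa_t(G)-\ln x_t|\le\varepsilon$ for these $t$.
\end{theorem}

Truncating all $x_t$ at a common level preserves~\eqref{eq:triangle}. Thus the two theorems give the following characterization.

\begin{corollary}\label{cor}
Under pointwise convergence in $[1,\infty]$, the closure of the set of profiles $(\kappa_1,\kappa_2,\dots;\kappa_\infty)$ of convergent graph sequences is exactly the set of solutions of~\eqref{eq:triangle}.
\end{corollary}

Here are three choices in Theorem~\ref{thm:real}.
\begin{itemize}
\item Take $x_\infty=x$ and $x_t=x^2$ for all finite $t$. This shows that $\kappa_1\le\kappa_\infty^2$ is sharp over the whole range of odds.
\item Take $x_t=1$ if $t$ is a multiple of a fixed integer $p$, and $x_t=K$ otherwise, with $K$ large. Up to time $T$ the network is almost perfectly robust in every $p$-th round and very fragile in all others. In contrast, \eqref{eq:triangle} gives $\max\{\kappa_t,\kappa_{t+1}\}\ge\sqrt{\kappa_1}$ for two consecutive rounds.
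\item Given any $\kappa>1$ and any $S\subseteq\{1,\dots,T,\infty\}$, take $x_t=\kappa^{2/3}$ for $t\in S$ and $x_t=\kappa^{4/3}$ otherwise. For all small $\mu$, the times in $\{1,\dots,T,\infty\}$ at which the network is robust for $(\mu,\kappa)$ are exactly those in $S$.
\end{itemize}

The definition of $\kappa_t$ involves all small densities. Our last result examines this choice. A polynomial version of the square law holds over the full range of densities, without any convergence assumption. On the other hand, robustness for a single density implies no bound in terms of the odds alone.

\begin{theorem}\label{thm:mu}\leavevmode
\begin{enumerate}
\item[(a)] Let $G$ be any sequence of graphs and $\kappa>1$. If $G$ is $\infty$-robust for $(\mu,\kappa)$ for all $0<\mu<1/2$, then it is $1$-robust for $(\mu,100\kappa^4)$ for all $0<\mu<1/2$.
\item[(b)] For every integer $R\ge4$ there are $0<\mu<1/2$ and a sequence of graphs of bounded degree that is $\infty$-robust for $(\mu,1+2/R)$ but not $1$-robust for $(\mu,R/3)$.
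\end{enumerate}
\end{theorem}

We do not know the best exponent in (a).

Two observations lie behind Theorem~\ref{thm:ineq}. First, the vertices labeled after $s$ rounds can be viewed as a new set of experts. Second, the rules treat both labels alike, so a robust network also lets the \emph{falsehood} win whenever it leads by a factor larger than $\kappa_\infty$. Suppose now that the adversary can force a draw after one round. He multiplies the number of misled experts by about $\kappa_\infty$, placing the new ones at remote vertices of largest degree. The draw becomes a lead by the factor $\kappa_\infty$, and the network does the rest. He therefore wins the iterative process at odds about $\kappa_1/\kappa_\infty$, which forces $\kappa_1/\kappa_\infty\le\kappa_\infty$.

The graphs in Theorem~\ref{thm:real} consist of many disjoint rooted trees whose leaves are joined by a random regular graph. The branching numbers vary from level to level, so that the reach of an expert after $t$ rounds depends on its level in a prescribed way. The main work is to show that no choice of experts can exploit overlaps, however long the process runs.

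In the next section we first collect some tools and then prove the three theorems in turn.

\section{Proof}

A \emph{state} is a map $\sigma\colon V\to\{-1,0,1\}$, where $-1$, $0$ and $1$ stand for the label `0', no label and the label `1'. Given the experts, let $A_i^t$ be the set of vertices labeled $i$ after $t<\infty$ rounds, before the final coin tosses. A vertex only adopts a label that one of its neighbours carries, so
\begin{equation}\label{eq:balls}
A_i^t\subseteq B_t(\E_i)\qquad\text{and}\qquad A_0^t\cup A_1^t=B_t(\E).
\end{equation}
By Chebyshev's inequality, the final coin tosses whp change the difference between the two labels by less than $n^{2/3}$. The same holds for the ties in any one round. All terms $o(n)$ and all statements that hold whp over the coins are uniform in the choice of the experts.

We use the standard monotone coupling. Give each vertex one fair coin in advance, to be used in a tie or at the end. The coins of unlabeled vertices have not been inspected, so after any number of rounds the process starts afresh from its current state.

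\begin{lemma}\label{lem:mono}
Let $t\in\N\cup\{\infty\}$. The following statements hold, and they remain true if the labels are exchanged.
\begin{enumerate}
\item[(a)] For fixed coins, the pointwise order of states is preserved by each round and by the final tosses.
\item[(b)] If $G$ is $t$-robust for $((1+\kappa)b,\kappa)$, then whp `1' wins the $t$-round process from any state with at least $\kappa bn$ labels `1' and at most $bn$ labels `0'.
\item[(c)] If $\kappa>\kappa_t$, then $G$ is $t$-robust for $(\mu,\kappa)$ for all small $\mu$. Moreover, there is $b_0>0$ such that for every fixed $\eta>0$, whp `1' wins the $t$-round process from any state with $z\le b_0n$ labels `0' and at least $\kappa z+\eta n$ labels `1'.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\sigma\le\sigma'$. If $\sigma(v)=-1$ or $\sigma'(v)=1$, the order at $v$ persists. Otherwise $v$ is unlabeled in both states, and a final toss gives it the same label in both. For a round, let $y\le y'$ be the sums of $\sigma$ and $\sigma'$ over the neighbours of $v$. If $y<0$ or $y'>0$ we are done. If $y=y'=0$, the states agree on all neighbours of $v$, and $v$ behaves identically in both.

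(b) Such a state lies above one with exactly $\kappa bn$ labels `1' and exactly $bn$ labels `0'.

(c) There are $1<\kappa'\le\kappa$ and $b_0>0$ such that $G$ is $t$-robust for $((1+\kappa')b,\kappa')$ whenever $0<b\le2b_0$. The first claim follows from (b). For the second, let $b$ be the least positive multiple of $\min\{b_0,\eta/\kappa\}$ with $bn\ge z$. Then $b\le2b_0$ and $\kappa'bn\le\kappa z+\eta n$. Only finitely many values of $b$ occur, so (b) applies uniformly.
\end{proof}

Our random graphs come from the pairing model, see~\cite{Wormald}. Each vertex carries half-edges, which are divided into classes. Independently, each class is matched uniformly at random, either with itself or with one other class of the same size. A \emph{switching} exchanges the partners of two half-edges of the same class. We need two standard estimates.

\begin{lemma}\label{lem:prob}\leavevmode
\begin{enumerate}
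\item[(a)] Suppose that each of at most $m$ successive trials succeeds with conditional probability at most $p$. Then the probability of at least $c>0$ successes is at most $(emp/c)^c$.
\item[(b)] Let $Z$ be a function of the pairing that depends only on the partners of $m$ given half-edges and changes by at most $8$ under a switching. Then $P(Z\le\mathbb{E}Z-y)\le\exp(-y^2/(128m))$ for $y>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a union bound over the sets of $\lceil c\rceil$ trials. For (b), reveal the $m$ partners one at a time. For any two outcomes of a step, a switching gives a bijection between their completions. Hence the Doob martingale of $Z$ has differences at most $8$, and Azuma's inequality applies.
\end{proof}

\paragraph{The Inequalities}
Call $G$ \emph{tame} if there is a constant $C$ such that $|B_1(S)|\le C|S|+o(n)$ uniformly over all $S\subseteq V$. Sequences of bounded degree are tame. We treat the tame case first.

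\begin{lemma}\label{lem:tame}
Every tame convergent sequence satisfies~\eqref{eq:triangle}.
\end{lemma}
\begin{proof}
Fix $s\in\N$. Tameness gives $|B_r(S)|\le C^r|S|+o(n)$ for each fixed $r$. Let $U$ be the set of vertices $v$ with $|B_s(v)|\ge C^s+1$, and let $U'\subseteq U$ be a maximal set whose $s$-balls are pairwise disjoint. Then $(C^s+1)|U'|\le C^s|U'|+o(n)$, so $|U'|=o(n)$. Since $U\subseteq B_{2s}(U')$, also $|U|=o(n)$. Consequently there is a largest $M$ with $\pi_s(M)>0$, and only $o(n)$ vertices have an $s$-ball with more than $M$ elements. These balls together cover $o(n)$ vertices, whence
\begin{equation}\label{eq:M}
|B_s(S)|\le M|S|+o(n)\qquad\text{for all }S\subseteq V.
\end{equation}

We may assume that the right-hand side of the inequality to be proved is finite. Let $\alpha>1$, $\beta>\kappa_t$ and $\kappa>\alpha\beta$. Let $b>0$ be sufficiently small and consider any experts with $|\E_0|=bn$ and $|\E_1|=\kappa bn$. We choose a set $X$ of $(\kappa/\alpha-1)bn$ vertices greedily, each time adding a vertex $v\notin B_{2s}(\E\cup X)$ with $|B_s(v)|=M$. This is possible for small $b$, because there are $\pi_s(M)n-o(n)$ candidates and at most $2\kappa bC^{2s}n+o(n)$ of them are excluded. Then $|B_s(X)|=M|X|$ and $B_s(X)\cap B_s(\E)=\emptyset$.

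The \emph{padded} process starts from $\E_1$ and $\E_0\cup X$ and uses the same coins. Its odds are $\alpha$. In the first $s$ rounds the new experts do not affect $B_s(\E)$. So after $s$ rounds of the padded process, the label `1' is carried by $A_1^s$ and the label `0' by $A_0'=A_0^s\cup B_s(X)$. By~\eqref{eq:balls} and~\eqref{eq:M},
\begin{equation}\label{eq:small}
|A_0^s|\le Mbn+o(n)\qquad\text{and}\qquad|A_1^s|\le M\kappa bn+o(n).
\end{equation}
With $\eta=M(\kappa/\alpha-\beta)b/2>0$ we obtain
\begin{equation}\label{eq:pad}
|A_0'|=|A_0^s|+(\beta-1)Mbn+2\eta n\ge\beta|A_0^s|+2\eta n-o(n).
\end{equation}
We take $b$ so small that both bounds in~\eqref{eq:small} are below $b_0n$, where $b_0$ is given by Lemma~\ref{lem:mono}(c) for the odds $\beta$ and $t$ rounds.

Suppose first that $\alpha>\kappa_s$. Then whp `1' wins the padded $s$-round process. Hence whp $|A_1^s|\ge|A_0'|-n^{2/3}\ge\beta|A_0^s|+\eta n$. We apply Lemma~\ref{lem:mono}(c) to the state of the original process after $s$ rounds and find that whp `1' wins the original $(s+t)$-round process. Thus $\kappa_{s+t}\le\kappa$. Letting $\alpha\downarrow\kappa_s$, $\beta\downarrow\kappa_t$ and $\kappa\downarrow\kappa_s\kappa_t$ proves the first inequality.

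Suppose next that $\alpha>\kappa_{s+t}$. Let $F$ be the event that $|A_1^s|\le|A_0^s|+n^{2/3}$. It is determined by the first $s$ rounds of the padded process. On $F$ we have $|A_0'|\ge\beta|A_1^s|+\eta n$ by~\eqref{eq:pad}. Lemma~\ref{lem:mono}(c), with the labels exchanged, shows that given $F$ the label `0' whp wins the padded $(s+t)$-round process. But whp `1' wins that process, as $\alpha>\kappa_{s+t}$. So $P(F)=o(1)$, and whp `1' wins the original $s$-round process. Thus $\kappa_s\le\kappa$, and the second inequality follows in the limit.
\end{proof}

In all other sequences the number of rounds has no effect on the critical odds. As critical odds are at least $1$, the next lemma completes the proof of Theorem~\ref{thm:ineq}.

\begin{lemma}
If a convergent sequence is not tame, then $\kappa_r=\kappa_\infty$ for all $r\in\N$.
\end{lemma}
\begin{proof}
Assume first that $\pi_r(m)>0$ for some $m$. Let $\kappa>1$ and $C=m\kappa(\kappa+2)$. There is $c>0$ such that for infinitely many $n$ some set $S'$ has $|B_1(S')|\ge C|S'|+cn$. Let $0<b<c/C$ be small, and split $S'$ into at most $|S'|/(bn)+1$ parts of size at most $bn$. One part $S$ must have $|B_1(S)|\ge Cbn$. Let $\E_1$ consist of $\kappa bn$ vertices with $|B_r(v)|=m$, and choose $\E_0\supseteq S\setminus\E_1$ of size $bn$. By~\eqref{eq:balls},
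$$|A_1^r|\le m\kappa bn\qquad\text{and}\qquad|A_0^r|\ge(C-m\kappa)bn\ge\kappa|A_1^r|+bn .$$
So for these $n$ the label `0' whp wins the $r$-round process. Since $\kappa$ was arbitrary, $\kappa_r=\infty$. If $\kappa>\kappa_\infty$ and $b$ is small, then by Lemma~\ref{lem:mono}(c) the label `0' also wins the iterative process, which contradicts $\kappa>\kappa_\infty$. Hence $\kappa_\infty=\infty$ as well.

Assume now that $\pi_r(m)=0$ for all $m$. Let $t\in\{r,\infty\}$ and $\kappa>\alpha>\kappa_t$. Consider any experts with $|\E_0|=bn$ and $|\E_1|=\kappa bn$, where $b$ is small. We claim that whp $|A_1^r|>n/2$. This gives $\max\{\kappa_r,\kappa_\infty\}\le\kappa_t$ for both values of $t$ and proves the lemma.

Let $Y$ contain each vertex outside $\E_1$ independently with probability $\eta=(\kappa/\alpha-1)b/2$. Whp $|\E_0\cup Y|\le|\E_1|/\alpha$, so whp `1' wins the $t$-round process started from $\E_1$ and $\E_0\cup Y$. In this process a vertex $v$ is unlabeled after $r$ rounds with probability at most $(1-\eta)^{|B_r(v)|}$. By our assumption and Markov's inequality, whp there are only $o(n)$ such vertices. So whp at least $n/2-o(n)$ vertices are labeled `1' after $r$ rounds. By Lemma~\ref{lem:mono}(a) they all lie in $A_1^r\setminus Y$, where $A_1^r$ refers to the original process and is independent of $Y$. Therefore whp
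$$n/2-o(n)\le|A_1^r\setminus Y|=(1-\eta)|A_1^r|+\eta\kappa bn+o(n),$$
and the claim follows from $\kappa b<1/2$.
\end{proof}

\paragraph{The Construction}
Let $(x_t)$, $T$ and $\varepsilon$ be as in Theorem~\ref{thm:real}. Put $x_0=1$, $\Lambda=\ln x_\infty$ and $\psi(j)=\frac12\ln x_{|j|}$ for $j\in\mathbb{Z}$. The inequalities~\eqref{eq:triangle} say that
$$0\le\psi(j)\le\Lambda\qquad\text{and}\qquad|\psi(j)-\psi(j+t)|\le\psi(t)\qquad\text{for all }j,t\in\mathbb{Z}.$$
Let $\rho=\varepsilon/(4T)$, fix an integer $i_0\ge T+1+\Lambda/\rho$ and put $L=2i_0$. For $i\in\N$ define
$$\varphi_i=\max\Big\{0,\ \Lambda-\rho(i-1),\ \min\big\{\psi(i-i_0),\ \Lambda-\rho(|i-i_0|-T)\big\}\Big\}.$$
Then $0\le\varphi_i\le\Lambda=\varphi_1$. Moreover $\varphi_i=\psi(i-i_0)$ for $|i-i_0|\le T$, and $\varphi_i=0$ for $i\ge L-1$. Maxima and minima preserve bounds on increments, so $|\varphi_i-\varphi_{i+t}|\le\psi(t)+\varepsilon/4$ for $t\le T$. The difference $\varphi_i-\varphi_{i+t}$ equals $\psi(t)$ at $i=i_0-t$ and $-\psi(t)$ at $i=i_0$. Hence the numbers $h_t(i)=\exp(\varphi_i-\varphi_{i+t})$, $1\le i\le L$, satisfy
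\begin{equation}\label{eq:ratio}
x_t\le\frac{\max_i h_t(i)}{\min_i h_t(i)}\le e^{\varepsilon/2}x_t\quad\text{for }t\le T,\qquad\quad\frac{\max_i h_t(i)}{\min_i h_t(i)}=x_\infty\quad\text{for }t\ge L .
\end{equation}

Let $D$ be a large integer and $D_i=\lceil De^{\varphi_i-\varphi_{i+1}}\rceil$ for $i<L$. Until the end of the proof of Theorem~\ref{thm:real}, constants in $O(\cdot)$ depend only on $L$ and $\Lambda$, and in particular not on $D$ or $t$. The vertex set consists of layers $V_1,\dots,V_L$ with $|V_{i+1}|=D_i|V_i|$, where $N=|V_L|$ is even and tends to infinity. Thus $n=(1+O(1/D))N$. For $i<L$, every vertex of $V_i$ has $D_i$ \emph{down} half-edges and every vertex of $V_{i+1}$ has one \emph{up} half-edge, and these two classes are matched with each other. This produces a forest whose set of leaves is $V_L$. In addition, every vertex of $V_L$ has $D$ \emph{side} half-edges, and this class is matched with itself. We write $h_t(v)=h_t(i)$ for $v\in V_i$ and $h_t(S)=\sum_{v\in S}h_t(v)$.

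A \emph{walk} will always be non-backtracking: it never leaves a vertex through the half-edge by which it has just arrived. The number $W_t(v)$ of walks of length $t$ from $v$ does not depend on the pairing.

\begin{lemma}\label{lem:walks}
For large $D$ there is $\lambda\in[D-1,D+1]$ such that $W_t(v)=(1+O(1/D))\lambda^th_t(v)$ for all $v$ and all $t\ge1$. If $t\ge L$, only $O(\lambda^{t-1})$ of these walks end outside $V_L$.
\end{lemma}
\begin{proof}
For $\lambda\in[D-1,D+1]$ define
$$y_L=\frac D\lambda,\qquad y_i=\frac{D_iy_{i+1}}\lambda,\qquad u_0=0,\qquad u_i=\frac{(D_i-1)y_{i+1}+u_{i-1}}\lambda\qquad(1\le i<L).$$
Both $y_i$ and $u_i$, $i\ge1$, equal $(1+O(1/D))e^{\varphi_i}$. In particular $0<u_{L-1}<2$, so by continuity we can choose $\lambda$ with $\lambda=D-1+u_{L-1}$. Give weight $y_i$ to a down step into $V_i$, weight $u_i$ to an up step into $V_i$, and weight $1$ to a side step. Our equations say that the steps that may follow a step of weight $w$ have total weight $\lambda w$. So for $v\in V_i$, the weights of the last steps of all walks of length $t$ from $v$ sum to $(1+O(1/D))\lambda^te^{\varphi_i}$. In particular $W_t(v)=O(\lambda^t)$.

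For $t\le L$ there are $(1+O(1/D))D^th_t(v)$ walks without an up step and $O(D^{t-1})$ walks with one, as required. For $t\ge L$, a walk that ends outside $V_L$ has an up step among its last $L$ steps. There are $O(\lambda^{t-L}D^{L-1})=O(\lambda^{t-1})$ such walks. All other walks end with a step of weight $1+O(1/D)$. Since $h_t(v)=e^{\varphi_i}$ for $t\ge L$, the claim follows.
\end{proof}

We show next that walks from a small set rarely collide until they fill a constant fraction of the graph. Expansion of all sets at all radii, up to a factor depending on the degree, was proved for random regular graphs in~\cite{ADTT}. We need a factor close to $1$, and we need it in the layered graph.

\begin{lemma}\label{lem:growth}
For large $D$ there is $\mu_0>0$ such that whp, for all $S\subseteq V$ with $1\le k=|S|\le\mu_0n$ and all $t\ge1$,
$$|B_t(S)|=\lambda^t\Big(h_t(S)+O\big(1/D+\sqrt{k\lambda^t/N}\,\big)k\Big).$$
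\end{lemma}
\begin{proof}
The upper bound follows by summing Lemma~\ref{lem:walks} over all lengths up to $t$. Likewise there is $C=O(1)$ such that at most $m_j=Ck\lambda^j$ walks of length at most $j$ start in $S$. Put $q_j=m_j/N$. We may assume $q_t\le e^{-8}$, since otherwise the lower bound is trivial.

Fix $S$ and run a breadth-first search from it. In step $j$ we expose, one at a time, the partners of the still unpaired half-edges at distance $j-1$ from $S$. An exposure is \emph{bad} if the partner lies at a vertex that is in $S$ or has already been found. Let $b_j$ be the number of bad exposures in step $j$, and $b_0=0$. Walks of length $t$ that follow the search forest away from $S$ have distinct endpoints. Any other walk of length $t$ from $S$ first deviates in some step $j$. It does so through a half-edge that took part in a bad exposure in step $j-1$ or $j$. This half-edge determines the walk so far, and there are $O(\lambda^{t-j})$ continuations. Hence
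\begin{equation}\label{eq:loss}
|B_t(S)|\ge\sum_{v\in S}W_t(v)-O\Big(\lambda^t\sum_{j\le t}b_j\lambda^{-j}\Big).
\end{equation}

Step $j$ has at most $m_j$ exposures. In each of them the partner must lie in a prescribed layer $V_i$. All vertices of $V_i$ have equally many half-edges of the relevant class, and at vertices not yet found these are all unpaired. So the exposure is bad with conditional probability at most $m_j/|V_i|$. Let $q_*=(|V_1|/N)^4$. Call the exposure \emph{ordinary} if $q_j\le q_*$ or $i=L$. In both cases $m_j/|V_i|\le q_j^{3/4}$. By Lemma~\ref{lem:prob}(a), the probability that at least $c_j=64k+m_j\sqrt{q_j}$ ordinary exposures in step $j$ are bad is at most
$$\big(eq_j^{1/4}\big)^{c_j}\le q_j^{c_j/8}\le(k/N)^{4k}.$$
If $q_j\le\sqrt{k/N}$, the last inequality follows from $c_j\ge64k$. Otherwise $c_j\ge Nq_j^{3/2}\ge k(N/k)^{1/4}$, and it follows from $q_j^{1/8}\le1/e$, provided that $\mu_0$ is small. There are at most $(2eN/k)^k$ sets $S$ of size $k$ and at most $\ln n$ relevant values of $j$. The probability that the bound $c_j$ fails for some $S$ and $j$ is thus at most $\ln n\sum_{k\le\mu_0n}(k/N)^{2k}=o(1)$.

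Exposures that are not ordinary occur only if $q_*<q_j\le1$. As $1/q_*=O(D^{4L})$, this concerns $O(1)$ values of $j$, and all of them are at least $L$ if $\mu_0$ is small. By the second part of Lemma~\ref{lem:walks}, each such step has $O(k\lambda^{j-1})$ exposures that are not ordinary. Altogether
$$\sum_{j\le t}b_j\lambda^{-j}\le\sum_{j\le t}\big(64k\lambda^{-j}+Ck\sqrt{q_j}\big)+O(k/D)=O\big(1/D+\sqrt{q_t}\big)k .$$
Together with~\eqref{eq:loss} and Lemma~\ref{lem:walks} this gives the lower bound.
\end{proof}

In the last rounds collisions are common, and we have to show that the majority rule preserves a lead. The first half of the following proof is an edge distribution argument of the kind used for expanders in~\cite{Alon2015,Zehmakan}.

\begin{lemma}\label{lem:end}
Let $0<\beta,\gamma<1$ and let $D$ be sufficiently large. Then whp the graph has the following property. Consider any state, let $A_i$ be the set of vertices of $V_L$ labeled $i$, and put $A=A_0\cup A_1$. Suppose that
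$$|A_1|-|A_0|\ge\beta|A|,\qquad|A|\ge\gamma N/D,$$
and that at most $|A|/\sqrt D$ vertices outside $V_L$ are labeled. Then `1' wins the iterative process from this state whp over the coins. The same holds with the labels exchanged.
\end{lemma}
\begin{proof}
Put $c=\beta(1-e^{-\gamma/2})/4$ and $K=2^{20}c^{-4}$. For $v\in V_L\setminus A$ let $\Delta(v)$ be the number of edges from $v$ to $A_1$ minus the number of edges from $v$ to $A_0$.

We first treat all states with
\begin{equation}\label{eq:dense}
D|A|\ge KN\qquad\text{and}\qquad|A_1|-|A_0|\ge c|A|/2,
\end{equation}
with no condition outside $V_L$. Fix $A_0$, $A_1$ and a set $U\subseteq V_L\setminus A$ of size $cN/16$. The sum $Z=\sum_{v\in U}\Delta(v)$ depends only on the partners of the $D|A|$ side half-edges at $A$, and
$$\mathbb{E}Z=\frac{D^2|U|(|A_1|-|A_0|)}{DN-1}\ge\frac{c^2D|A|}{32}\ge2N .$$
By Lemma~\ref{lem:prob}(b), $P(Z\le N)\le\exp(-2^{-19}c^4D|A|)\le e^{-2N}$. There are at most $4^N$ triples $(A_0,A_1,U)$. So whp, in every state satisfying~\eqref{eq:dense}, all but at most $cN/16$ vertices of $V_L\setminus A$ have $\Delta(v)\ge2$. Such vertices adopt `1' in the next round, as they have only one neighbour outside $V_L$. Then at least $N-|A_0|-cN/16\ge(1/2+3c/16)N$ vertices are labeled `1', which exceeds $n/2$ for large $D$.

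It remains to treat states as in the lemma with $\gamma N\le D|A|\le KN$. Fix $A_0,A_1$ and $v\in V_L\setminus A$. Exposing the side half-edges of $v$ takes at least $D/2$ steps. So the number $j$ of edges from $v$ to $A$ is positive with probability at least $1-(1-|A|/N)^{D/2}\ge1-e^{-\gamma/2}$. Given $j\ge1$, the partners form a uniformly random $j$-subset of the side half-edges at $A$. As $|A_1|\ge|A_0|$, for every $d>0$ the value $\Delta(v)=d$ is then at least as likely as $\Delta(v)=-d$. Therefore
$$\mathbb{E}[\sgn\Delta(v)\mid j]\ge\mathbb{E}[\Delta(v)/j\mid j]=\frac{|A_1|-|A_0|}{|A|}\ge\beta .$$
For large $D$ we have $|A|\le N/2$, so $Z'=\sum_{v\in V_L\setminus A}\sgn\Delta(v)$ has expectation at least $2cN$. A switching affects at most four summands, and Lemma~\ref{lem:prob}(b) gives $P(Z'\le cN)\le\exp(-c^2N/(128K))$. There are at most $(2eD/K)^{KN/D}$ pairs $(A_0,A_1)$. Hence for large $D$, whp $Z'>cN$ for all of them.

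Now perform one round. Only $O(\sqrt D|A|)=O(KN/\sqrt D)$ vertices of $V_L$ have a labeled neighbour outside $V_L$. Every other vertex of $V_L\setminus A$ follows the sign of $\Delta(v)$ if it is non-zero, and otherwise tosses its coin or stays unlabeled. So for large $D$, whp over the coins, `1' leads by at least $cN/2$ within $V_L$ after this round. The new state satisfies~\eqref{eq:dense}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Put $\beta=\frac12\tanh(\varepsilon/4)$. We choose $\gamma$ small, then $D$ large, and then $\mu_0$ small. The side edges form a simple graph with probability bounded away from zero, and a random $D$-regular graph is whp connected~\cite{Wormald}. So for all large admissible $N$ we can fix a simple connected graph with the properties in Lemmas~\ref{lem:growth} and~\ref{lem:end}. Its degrees are $O(D)$. Let $G$ be a convergent subsequence of these graphs.

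Consider any $k=\mu n\le\mu_0n$ experts and any $t\ge1$ with $k\lambda^t\le4\gamma N$. Put $H=\lambda^th_t(\E)\ge e^{-\Lambda}k\lambda^t$. We apply Lemma~\ref{lem:growth} to $\E_0$, $\E_1$ and $\E$. By~\eqref{eq:balls} this bounds $|A_0^t|$ and $|A_1^t|$ from above and their sum from below. For small $\gamma$ and large $D$ we get, whatever the coins show,
\begin{equation}\label{eq:count}
\big||A_i^t|-\lambda^th_t(\E_i)\big|\le O(1/D+\sqrt\gamma)\,k\lambda^t\le\beta H/10,\qquad i\in\{0,1\}.
\end{equation}
Say that the label $i$ is \emph{favoured} at time $t$ if $h_t(\E_i)\ge e^{\varepsilon/2}h_t(\E_{1-i})$. Then $h_t(\E_i)-h_t(\E_{1-i})\ge2\beta h_t(\E)$, and by~\eqref{eq:count} the label $i$ leads by at least $9\beta H/5$ after $t$ rounds.

Let $t\le T$. For small $\mu_0$ we have $k\lambda^t\le4\gamma N$. A favoured label has a lead linear in $n$, so it whp wins the $t$-round process. If $\kappa\ge e^\varepsilon x_t$, then `1' is favoured for every choice of experts, by~\eqref{eq:ratio}. If $\kappa\le e^{-\varepsilon}x_t$, the adversary puts $\E_1$ into a layer that minimizes $h_t$ and $\E_0$ into a layer that maximizes it. There is room for this when $\mu_0n\le|V_1|$, and it makes `0' favoured.

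For the iterative process let $t$ be the largest integer with $k\lambda^t\le4\gamma N$. For small $\mu_0$ we have $t\ge L$. As before, \eqref{eq:ratio} shows that `1' is always favoured if $\kappa\ge e^\varepsilon x_\infty$, and that the adversary can make `0' favoured if $\kappa\le e^{-\varepsilon}x_\infty$. Since $h_t\ge1$, we have $H\ge k\lambda^t>4\gamma N/\lambda\ge2\gamma N/D$. By Lemma~\ref{lem:walks}, only $O(H/D)$ vertices outside $V_L$ are labeled after $t$ rounds. So by~\eqref{eq:count} the number of labeled vertices in $V_L$ lies between $H/2$ and $6H/5$, and among them the favoured label leads by at least $6\beta H/5$. By Lemma~\ref{lem:end} this label whp wins.
\end{proof}

\paragraph{The Role of the Density}
We finally prove the two parts of Theorem~\ref{thm:mu}. The first again adds misled experts, this time at random places.

\begin{proof}[Proof of Theorem~\ref{thm:mu}(a)]
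By the hypothesis and Lemma~\ref{lem:mono}(b), the following holds for every fixed $0<y<1/(4\kappa)$.
\begin{itemize}
\item[$(*)$] If one label is carried by at least $\kappa yn$ vertices and the other by at most $yn$, then the first whp wins the iterative process.
\end{itemize}
Suppose that the conclusion fails. Then there are $a=100\kappa^4b$ with $a+b<1/2$ and, along a subsequence, experts with $|\E_1|=an$ and $|\E_0|=bn$ for which `1' fails to win the $1$-round process with probability bounded away from zero. Along a further subsequence, whp $|A_1^1|=(w+o(1))n$ and $|A_0^1|=(z+o(1))n$ for constants $w,z$. Necessarily $z\ge w\ge a$. Put $u=1-w-z$ and $d=z/(3\kappa^2b)$.

We claim that only $o(n)$ vertices have $|B_1(v)|<d$. Otherwise, for a small fixed $x>0$ and infinitely many $n$, we can pick a set $\E_1'$ of $\kappa xn$ such vertices. By averaging, some $S\subseteq\E_0$ of size $xn$ has $|B_1(S)|\ge(x/b)|B_1(\E_0)|\ge3\kappa^2dxn-o(n)$. Start the process with `1' on $\E_1'$ and `0' on $S\setminus\E_1'$. By $(*)$ with $y=x$, whp `1' wins. After one round, however, at most $\kappa dxn$ vertices are labeled `1' and at least $\kappa^2dxn$ are labeled `0'. So whp `0' wins, by $(*)$ with $y=\kappa dx$. This contradiction proves the claim.

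Let $\eta=a/(4\kappa)$, so that $\eta d\ge8\kappa z$. Add to $\E_0$ a uniformly random set $Y$ of $\eta n$ non-experts. After one round with the same coins, the label `0' is carried by $A_0^1$, by $A_1^1\cap Y$ and by $B_1(Y)\setminus B_1(\E)$. By the claim, the expected number of these vertices is at least $(z'-o(1))n$, where
$$z'=z+\eta(w-a)+(1-e^{-8\kappa z})u .$$
Fix a set $Y$ for which the expected number of labels `0' is at least this large. Then whp at least $(z'-o(1))n$ vertices are labeled `0' after one round, and at most $(w+o(1))n$ are labeled `1'. Since $b+\eta\le a/(2\kappa)$, statement $(*)$ with $y=a/(2\kappa)$ says that whp `1' wins from $\E_1$ and $\E_0\cup Y$. We show that `0' wins instead.

Suppose that $8\kappa z\ge1$. Then $1-e^{-8\kappa z}>1/2$, and $z\ge w$ gives $z+u/2\ge1/2$. So $z'>1/2$ if $u>0$ or $w>a$, and otherwise $z'=1-a>1/2$. Suppose finally that $8\kappa z<1$. Then $u\ge1-2z\ge3/4$ and $1-e^{-8\kappa z}\ge4\kappa z$, so $z'\ge3\kappa z$. Now whp `0' wins by $(*)$ with $y=2z$.
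\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mu}(b)]
Let $D$ be large, $\mu=D^{-3/2}$ and $k=\mu n$. Implicit constants now depend only on $R$. Let $V=I\,\dot\cup\,J$ with $|I|=N$ and $|J|=N/R$, where $2R$ divides $N$. Each vertex of $I$ has $D$ half-edges that are matched within $I$, and $D$ further half-edges. The latter are matched with the half-edges at $J$, of which every vertex of $J$ has $RD$. The graph is simple with probability bounded away from zero~\cite{BBK,Wormald}, so it suffices to prove that whp it has the required properties.

Expose the at most $RDk$ half-edges at a fixed set of $k$ vertices. As in Lemma~\ref{lem:growth}, each exposure is bad with conditional probability $O(D^{-1/2})$. By Lemma~\ref{lem:prob}(a), the probability of at least $D^{3/4}k$ bad exposures is at most $\exp(-D^{3/4}k)$. There are at most $(eD^{3/2})^k$ such sets. So whp the following holds for every choice of experts, up to a total error of $O(D^{3/4}k)$ vertices. In the first round each expert in $I$ labels $D$ vertices of its own in $I$ and $D$ in $J$, and each expert in $J$ labels $RD$ vertices of its own in $I$. At odds $R/3$, the choice $\E_1\subseteq I$, $\E_0\subseteq J$ thus gives `0' a linear lead after one round, and the sequence is not $1$-robust.

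Now let the odds be $1+2/R$. Let $\sigma$ be the state after one round and write $\sigma(S)=\sum_{v\in S}\sigma(v)$. For every choice of experts, at most $2RDk$ vertices are labeled and
$$\sigma(I)+R\sigma(J)\ge RD|\E_1|-(R+1)D|\E_0|-O(D^{3/4}k)=D|\E_0|-O(D^{3/4}k)\ge Dk/3 .$$
Fix any state $\sigma$ with these two properties and a set $U\subseteq I$ of $N/10$ unlabeled vertices. Let $Z$ be the sum of $\sigma(v')$ over all edges $vv'$ with $v\in U$. Over the random pairing,
$$\mathbb{E}Z=\frac D{10}\big(\sigma(I)+R\sigma(J)\big)+o(n)\ge\frac{\sqrt D\,n}{40},$$
and $Z$ depends only on the $O(\sqrt D\,n)$ half-edges at labeled vertices. Lemma~\ref{lem:prob}(b) gives $P(Z\le0)\le\exp(-\Omega(\sqrt D\,n))$. There are at most $4^n$ pairs $(\sigma,U)$, so whp $Z>0$ for all of them. Then, for every choice of experts, all but at most $N/10$ of the unlabeled vertices of $I$ adopt `1' in the second round. As $9N/10-2RDk>n/2$ for large $D$, the sequence is $\infty$-robust.
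\end{proof}

\end{document}
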